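# The Exact Price of Random Design in the MDL Risk Bound for Lasso

Claude

*Autonomous unpublished manuscript*

***Abstract*— Barron and Cover's theory bounds the Rényi risk of order $\lambda$ of an estimator by the redundancy of the associated code. Kawakita and Takeuchi extended this bound to the column-normalized lasso with Gaussian covariates. Their penalty is $\sqrt{(\lambda+8)/(8(1-\lambda))}$ times the fixed design penalty, and their risk is conditioned on a typical set. We ask how much of this factor is real, and we determine the smallest admissible penalty to first order. Random design costs nothing up to a critical order $\lambda_c\approx0.7876$. Above $\lambda_c$ it costs an explicit factor, which grows like $0.465/\sqrt{1-\lambda}$. Our bound needs no conditioning and has no remainder term. We also find the exact price of the regret bound at every exponential rate below $1-\lambda$. Finally, restricted risk validity, the tool behind the earlier bound, has price $1/\sqrt{1-\lambda}$ and so cannot reach the true threshold. This last factor suffices for all symmetric log-concave covariates.**

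***Index Terms*— Lasso, MDL principle, random design, Rényi divergence, risk bound, regret bound, Gaussian comparison.**

## I. Introduction

Barron and Cover's theory (BC theory) [1] justifies the minimum description length (MDL) principle through the inequality

$$\text{Rényi risk of order }\lambda\ \le\ \text{redundancy}. \tag{1}$$

Consider the column-normalized lasso with $n$ samples and $m$ features, and let $t$ be its penalty level in units of the noise. For a fixed design, (1) holds at $t=\sqrt{2\log 4m}$ for every $\lambda\in(0,1)$ [2], [3]. For a Gaussian random design, Kawakita and Takeuchi [4] proved a version of (1) with $t$ multiplied by about $\sqrt{(\lambda+8)/(8(1-\lambda))}$. This factor, plotted in their Fig. 1, exceeds one for every $\lambda$. It is a ratio of two sufficient conditions, however. Does lasso really need a heavier penalty when its risk is measured on new covariates?

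We show that the answer depends on $\lambda$. Define

$$\Pi_0(\lambda)=\max_{r\ge0}\left\{\sqrt{1+r^2}-\sqrt{r^2-\frac{\log(1+\lambda(1-\lambda)r^2)}{1-\lambda}}\right\}. \tag{2}$$

Suppose that $n\le m=e^{o(n)}$ and that the additive constant in the penalty is fixed. Then (1) holds for all covariance matrices and all true parameters precisely when $t$ exceeds, to first order,

$$\max\left\{\sqrt{2\log m},\ \ \Pi_0(\lambda)\sqrt{2\log(m/n)}\right\}.$$

We call $\Pi_0$ the *price of random design*. It equals one if and only if $\lambda\le\lambda_c\approx0.7876$. This range includes the Bhattacharyya divergence ($\lambda=1/2$). Table I compares the results.

**TABLE I.** Penalty factors when $\log n\ll\log m\ll n$

| result | design | property | factor | converse |
|---|---|---|---|---|
| [3] | fixed | risk validity | $1$ | not given |
| [4] | Gaussian | restricted risk validity | $\sqrt{(\lambda+8)/(8(1-\lambda))}$ | not given |
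| Theorem 1 | Gaussian | unconditional bound (1) | $\Pi_0(\lambda)$ | yes |
| Theorem 2 | Gaussian | exponential bound of rate $\kappa$ | $\Pi_\kappa(\lambda)$ | yes |
| Theorem 3 | symmetric log-concave | restricted risk validity | $1/\sqrt{1-\lambda}$ | yes |

### A. Earlier Bounds for Lasso

BC theory has been extended to arbitrary penalties [5], to general losses [6], and to regression codes that do not depend on the covariates [7]. To our knowledge, no necessary penalty level for (1) in random design has been given. Levels of the form $\sqrt{2\log(m/k)}$ are familiar from regret bounds [8] and from lower bounds for lasso in fixed design [9]. The first term of our threshold is of this kind.

The closest work outside MDL is the optimistic rate of Zhou, Koehler, Sutherland and Srebro [10]; see also [11]. For Gaussian covariates, it bounds the root test error by the root training error plus about $\|\theta\|_1\sqrt{2\log m/n}$. This suggests (2), as we explain in Section IV-A. It does not give (1), because its relative error of order $n^{-1/2}$ amounts to $\sqrt n$ nats. Nor does it give the exact exponential rates of Theorem 2. The error in our analysis is $o(1)$ nats when the additive constant is fixed.

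We use several known ideas. Like [10], we rely on Gordon's inequality [12]. We apply it to exponential moments, as Stojnic does [13]. Our converse lets many irrelevant features absorb the residual, a mechanism known from minimum $\ell_1$-norm interpolation [11], [14]. Theorem 3 combines the randomized rounding of [2]–[4], a step similar to pipage rounding [15], and Busemann's theorem [16], [17].

### B. Organization of the Paper

Section II fixes the setting, and Section III recalls the bounds of BC theory. Section IV states the results, and Section V gives numerical values. The proofs are in Section VI, and Section VII concludes. The Appendix states the published inequalities that we use.

## II. Lasso as an MDL Estimator

The rows $x_1,\dots,x_n$ of $X\in\mathbb R^{n\times m}$ are independent $N(0,\Sigma)$ vectors, with $\Sigma$ positive definite. The responses are $Y=X\theta^*+\xi$, where $\xi\sim N(0,\sigma^2I_n)$ is independent of $X$. Let $p_\theta$ be the density of $N(X\theta,\sigma^2I_n)$, and let $p_*=p_{\theta^*}$. We write $X_j$ for the $j$th column of $X$ and $\|\cdot\|$ for the Euclidean norm. The penalty of [4] is

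$$L(\theta|x^n)=\mu_1\sum_{j=1}^m\frac{\|X_j\|}{\sqrt n}|\theta_j|+\mu_2,$$

and we put $t=\sigma\mu_1/\sqrt n>0$. The lasso estimator $\hat\theta$ is any measurable minimizer of $-\log p_\theta(Y)+L(\theta|x^n)$. The minimum value is denoted by $-\log p_2(Y)$.

The penalty is *codelength valid* if, for every $x^n$, there is a two-stage code whose length is at most $-\log p_2(Y)$ for all $Y$. In that case $p_2$ satisfies Kraft's inequality.

The problem is invariant under rescaling of the response and of each feature. We therefore assume $\sigma=1$ and $\Sigma_{jj}=1$. Throughout,

$$\beta=1-\lambda,\qquad r(\theta)=\|\Sigma^{1/2}(\theta-\theta^*)\|,\qquad \rho=\sqrt{1+r^2}.$$

By [4, (78)], the conditional Rényi divergence $d^n_\lambda(p_*,p_\theta)=-\beta^{-1}\log E(p_\theta/p_*)^\beta$ equals $n\ell_\lambda(r(\theta))$, where

$$\ell_\lambda(r)=\frac1{2\beta}\log(1+\lambda\beta r^2).$$

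It increases with $\lambda$. Its limit $\ell_1(r)=r^2/2$ is the Kullback–Leibler (KL) divergence.

## III. Barron and Cover's Bounds in Random Design

Put

$$\Psi(\theta)=d^n_\lambda(p_*,p_\theta)-\log\frac{p_*(Y)}{p_\theta(Y)}=n\ell_\lambda(r(\theta))+\frac{\|\xi\|^2-\|Y-X\theta\|^2}{2}.$$

BC theory rests on the identity

$$Ee^{\beta\Psi(\theta)}=1\quad\text{for each fixed }\theta. \tag{3}$$

The excess of the loss over the regret is

$$\Delta=d^n_\lambda(p_*,p_{\hat\theta})-\log\frac{p_*(Y)}{p_2(Y)}=\Psi(\hat\theta)-L(\hat\theta|x^n).$$

The typical set of [4] is $A=\{x^n: |\,\|X_j\|^2/n-1|\le\epsilon\text{ for all }j\}$, with $\epsilon\in(0,1)$. Chernoff's bound and a union bound give, for every $\Sigma$,

$$\Pr(A^c)\le2me^{-n\epsilon^2/7}. \tag{4}$$

*Definition 1:* The bound $\mathrm B_0$ is $E\Delta\le0$. For $0<\kappa\le\beta$, the bound $\mathrm B_\kappa$ is $E[1_Ae^{\kappa\Delta}]\le1$.

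Thus $\mathrm B_0$ is exactly (1). By Markov's inequality, $\mathrm B_\kappa$ gives the regret bound $\Pr(\Delta\ge x)\le e^{-\kappa x}+\Pr(A^c)$.

Following [4], the penalty is *restricted risk valid* if there are a countable set $\widetilde\Theta$ and a function $\tilde L$ with $\sum_{\widetilde\Theta}e^{-\beta\tilde L}\le1$ such that

$$\sup_\theta\{\Psi(\theta)-L(\theta|x^n)\}\le\sup_{\tilde\theta\in\widetilde\Theta}\{\Psi(\tilde\theta)-\tilde L(\tilde\theta)\}\quad\text{for all }x^n\in A\text{ and all }Y. \tag{5}$$

The pair $(\widetilde\Theta,\tilde L)$ may depend on the law of the covariates but not on $x^n$. By (3), this property implies $\mathrm B_\beta$. The risk bound of [4] is deduced from $\mathrm B_\beta$. It is conditional on $A$ and has the remainder $\beta^{-1}\log(1/\Pr(A))$.

## IV. Main Results

### A. The Price Functions

Let $J(x)=x-1-\log x$ and $V=r^2+1/(1-\kappa)$. For $r,s\ge0$ and $0<\kappa\le\beta$, define

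$$\Phi_\kappa(r,s)=\min_{u>0}\left\{su+\frac{J(u^2/V)}{2\kappa}\right\}+\frac{\log(1-\kappa)}{2\kappa}-\frac{s^2}2, \tag{6}$$

and let $\Phi_0(r,s)=s\rho-(1+s^2)/2$.

*Definition 2 (Price):* For $0\le\kappa\le\beta$, $\Pi_\kappa=\Pi_\kappa(\lambda)$ is the smallest $\alpha\ge0$ such that

$$\ell_\lambda(r)\le\max_{0\le s\le\alpha}\Phi_\kappa(r,s)\quad\text{for all }r\ge0.$$

Here is a heuristic reading for $\kappa=0$. Let $t=\alpha\sqrt{2\log m}$ and $a=\|\theta\|_1\sqrt{2\log m/n}$. The optimistic rate says that the root training error is at least about $(\rho-a)_+$. The regret per sample is then at least

$$\min_{a\ge0}\left\{\tfrac12(\rho-a)_+^2+\alpha a-\tfrac12\right\}=\max_{0\le s\le\alpha}\Phi_0(r,s).$$

The price is the least $\alpha$ for which this quantity covers the loss.

*Lemma 1:* Let $0\le\kappa\le\beta$.

(a) $\Phi_\kappa(r,\cdot)$ is strictly concave. Its maximum is $\ell_{1-\kappa}(r)$, attained at $\bar s(r)=\sqrt{V/(1+\kappa V)}$. Moreover $1\le\bar s(r)\le\min\{\rho,\kappa^{-1/2}\}$.

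(b) $\Pi_0$ is given by (2), and $\Pi_0<\beta^{-1/2}$. There is $\lambda_c\in(0.787,0.788)$ such that $\Pi_0=1$ if and only if $\lambda\le\lambda_c$. As $\lambda\to1$,
$$\sqrt\beta\,\Pi_0\to\max_{x\ge0}\left\{\sqrt x-\sqrt{x-\log(1+x)}\right\}\approx0.465.$$

(c) $1\le\Pi_\kappa\le\kappa^{-1/2}$, $\ \Pi_\beta=\beta^{-1/2}$, and $\limsup_{\kappa\downarrow0}\Pi_\kappa\le\Pi_0$.

### B. Thresholds for the Risk and Regret Bounds

We let $n\to\infty$, with $m,t,\mu_2,\epsilon$ depending on $n$, and assume

$$\log m=o(n),\qquad \liminf\mu_2>0,\qquad \mu_2=o(\min\{m,n\}). \tag{7}$$

This allows the constant $\mu_2=(\log2)/\beta$ of [4]. With $\log_+=\max\{\log,0\}$, define

$$t^*_\kappa=\max\left\{\sqrt{2\log(m/\mu_2)},\ \ \Pi_\kappa(\lambda)\sqrt{2\log_+(m/n)}\right\}.$$

*Theorem 1 (Risk Bound):* Fix $\lambda,\delta\in(0,1)$ and assume (7). The following hold for all large $n$.

(a) If $t\ge(1+\delta)t^*_0$, then the penalty is codelength valid, and for every $\Sigma$ and every $\theta^*$,
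$$E\,d^n_\lambda(p_*,p_{\hat\theta})\le E\log\frac{p_*(Y)}{p_2(Y)}.$$

(b) If $t\le(1-\delta)t^*_0$, this inequality fails for $\Sigma=I_m$ and some $\theta^*$.

In the terminology of [4], part (a) says that lasso is BC-proper, here without any approximation in (1).

*Theorem 2 (Regret Bound):* Fix $\lambda,\delta\in(0,1)$ and $\kappa\in(0,\beta]$. Assume (7), and let $\epsilon\to0$ slowly enough that the right side of (4) tends to zero. The following hold for all large $n$.

(a) If $\kappa<\beta$ and $t\ge(1+\delta)t^*_\kappa$, then $\mathrm B_\kappa$ holds for every $\Sigma$ and every $\theta^*$.

(b) If $t\le(1-\delta)t^*_\kappa$, then $\mathrm B_\kappa$ fails for $\Sigma=I_m$ and some $\theta^*$.

*Remark:* A risk bound for the KL divergence is proposed as future work in [4]. In the form (1), it is impossible for every $(\mu_1,\mu_2)$ once $m>n$. Take $\Sigma=I_m$ and draw $\theta^*$ from $N(0,a^2I_m)$. The component of $\theta^*$ in the kernel of $X$ is not observed, so the average KL risk is at least $n(m-n)a^2/2$. The average redundancy is at most $EL(\theta^*|x^n)$, which is $O(a)$ as $a\to\infty$.

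### C. The Threshold for Restricted Risk Validity

The extra factor $\sqrt{1+\lambda/8}$ in [4] comes from the nonconvexity of the Rényi divergence. The next theorem removes it in exchange for a larger $\mu_2$. The covariates need not be Gaussian.

*Theorem 3:* Let the rows of $X$ be i.i.d. with an even log-concave density, scaled so that each coordinate has unit variance. Let $K\ge1$ be an integer with $n\ge16K(K+1)\log4m$. The penalty is restricted risk valid if

$$t^2\ge\frac{1+\epsilon}{1-\epsilon}\left(1+\frac1K\right)\frac{2\log4m}{\beta},\qquad\mu_2\ge\frac{\log2+\lambda K\log4m}{\beta}.$$

In the setting of Theorem 2, suppose also that $\log n=o(\log m)$ and $\mu_2/\log m\to\infty$. Let $K\to\infty$ slowly in Theorem 3, and take $\kappa=\beta$ in Theorem 2(b). Together they show that restricted risk validity and $\mathrm B_\beta$ both have the threshold $\sqrt{2\log m/\beta}$. Since $\Pi_0<\beta^{-1/2}$, no choice of quantization in (5) can prove Theorem 1.

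## V. Numerical Values

Table II evaluates the three factors from their formulas.

**TABLE II.** Ratio of the random design penalty to the fixed design penalty

| $\lambda$ | 0.5 | 0.75 | 0.8 | 0.9 | 0.99 |
|---|---|---|---|---|---|
| sufficient factor of [4] | 1.46 | 2.09 | 2.35 | 3.34 | 10.60 |
| restricted risk validity, $\beta^{-1/2}$ | 1.41 | 2.00 | 2.24 | 3.16 | 10.00 |
| true price, $\Pi_0$ | 1 | 1 | 1.03 | 1.47 | 4.65 |

For $m=n^p$ with $p\ge1$ and constant $\mu_2$, the true ratio is $\max\{1,\Pi_0\sqrt{1-1/p}\}$. At $\lambda=0.9$, for example, random design is still free when $m\le n^{1.86}$.

## VI. Proofs of Theorems and Lemmas

Below, $c$ and $C$ are positive constants that depend only on $\lambda,\kappa,\delta$ and may change from line to line. In the upper bounds, every $o(\cdot)$ is uniform in $\Sigma$ and $\theta^*$.

### A. Proof of Lemma 1

(a) The case $\kappa=0$ is immediate. For $\kappa>0$, the minimum in (6) is concave in $s$, so $\Phi_\kappa(r,\cdot)$ is strictly concave. The minimizer $u(s)$ solves

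$$\kappa s=1/u-u/V, \tag{8}$$

so it is strictly decreasing in $s$. The derivative $\partial_s\Phi_\kappa=u(s)-s$ vanishes at $\bar s$. The value there is $(2\kappa)^{-1}\log((1-\kappa)(1+\kappa V))=\ell_{1-\kappa}(r)$. The bounds on $\bar s$ follow from

$$\bar s(r)^2=\frac{1+(1-\kappa)r^2}{1+\kappa(1-\kappa)r^2}.$$

(b) We have $\max_{s\le\alpha}\Phi_0(r,s)=r^2/2-(\rho-\alpha)_+^2/2$, which gives (2). The expression in braces in (2) equals

$$\frac{1+2\ell_\lambda(r)}{\rho+\sqrt{r^2-2\ell_\lambda(r)}}.$$

It is $1$ at $r=0$ and tends to $0$ at infinity, so its maximum is attained. Since $\log(1+x^2)\le x$ for $x\ge0$, it is less than $(1+r\sqrt{\lambda/\beta})/\rho\le\beta^{-1/2}$ when $r>0$.

Next, $\Pi_0=1$ if and only if $\ell_\lambda(r)\le\rho-1$ for all $r$. As $\ell_\lambda$ is continuous and increasing in $\lambda$, this holds on an interval $(0,\lambda_c]$. Put $\eta=\lambda\beta$. The derivative of $\rho-1-\ell_\lambda$ with respect to $\rho$ has the sign of $\eta\rho^2-\lambda\rho+1-\eta$. When this quadratic has real roots and the larger root $\rho_+$ exceeds one, the condition reduces to

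$$2\beta(\rho_+-1)\ge\log(\lambda\rho_+).$$

The two sides are $0.8885$ and $0.8872$ at $\lambda=0.787$. They are $0.8979$ and $0.8989$ at $\lambda=0.788$.

Finally, put $r^2=x/\beta$. Then $\sqrt\beta$ times the expression in braces is $\sqrt{\beta+x}-\sqrt{x-\log(1+\lambda x)}$, which converges uniformly in $x$ as $\lambda\to1$.

(c) The upper bound follows from (a) and $\ell_\lambda\le\ell_{1-\kappa}$. If $r=0$ or $\kappa=\beta$, then $s=\bar s(r)$ is the only solution of $\Phi_\kappa(r,s)\ge\ell_\lambda(r)$. Hence $\Pi_\kappa\ge\bar s(0)=1$ and $\Pi_\beta=\sup_r\bar s(r)=\beta^{-1/2}$.

For the last claim, use $J(y^2)/2\ge J(y)$, $\min_y\{ay+J(y)\}=\log(1+a)$ and $V\ge\rho^2$. They give

$$\Phi_\kappa(r,s)\ge G_\kappa(r,s):=\frac{\log(1+\kappa s\rho)}\kappa+\frac{\log(1-\kappa)}{2\kappa}-\frac{s^2}2, \tag{9}$$

and $G_\kappa\uparrow\Phi_0$ as $\kappa\downarrow0$. Fix $\alpha>\Pi_0$. If $\rho\le\alpha$, the choice $s=\bar s(r)$ meets the requirement of Definition 2. If $\rho\ge\alpha$, then $\Phi_0(r,\alpha)>\Phi_0(r,\Pi_0)\ge\ell_\lambda(r)$.

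Consider the sets $\{r:\rho\ge\alpha,\ G_\kappa(r,\alpha)\le\ell_\lambda(r)\}$. They are compact for $\kappa<\beta$, they decrease as $\kappa\downarrow0$, and their intersection is empty. So they are empty for small $\kappa$, and then $\Pi_\kappa\le\alpha$. ∎

### B. An Exponential Moment on One Shell

For integers $i\ge1$, let $r_i=\sqrt{i/n}$ and $\Theta_i=\{\theta:i-1\le nr(\theta)^2\le i\}$. For $\tau>0$, define

$$T_i=E\exp\Big(\kappa\max_{\theta\in\Theta_i}\{\Psi(\theta)-\tau\sqrt n\|\theta\|_1\}\Big).$$

*Lemma 2:* If $0<\kappa\le\beta$ and $0<s\le\min\{\tau,\kappa^{-1/2}\}$, then

$$T_i\le9\exp\Big(\kappa n\,[\ell_\lambda(r_i)-\Phi_\kappa(r_i,s)]+\kappa s\sqrt{2im}\,e^{-\tau^2/(4s^2)}\Big). \tag{10}$$

*Proof:* Put $a=\kappa s\sqrt n$ and $z=\tau/s\ge1$.

*Step 1: reduction to a sphere.* Let

$$H_0=\min_{\theta\in\Theta_i}\Big\{\sqrt{\|Y-X\theta\|^2+1}+z\|\theta\|_1\Big\}.$$

Applying $q^2/2\ge s\sqrt n\,q-ns^2/2$ with $q$ equal to the square root gives

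$$T_i\le e^{\kappa n(\ell_\lambda(r_i)+s^2/2)+1/2}\,E\,e^{\kappa\|\xi\|^2/2-aH_0}. \tag{11}$$

Define

$$w(\theta)=\Big(\Sigma^{1/2}(\theta^*-\theta),\ \sqrt{r_i^2-r(\theta)^2}\Big)\in\mathbb R^{m+1}.$$

On $\Theta_i$, this vector has norm $r_i$ and last coordinate at most $n^{-1/2}$. Let $G$ be $X\Sigma^{-1/2}$ with an independent standard Gaussian column appended, and put

$$H=\min_{\theta\in\Theta_i}\{\|\xi+Gw(\theta)\|+z\|\theta\|_1\}.$$

The mean of $H$ over the new column is at most $H_0$. By Jensen's inequality, we may replace $H_0$ by $H$ in (11).

*Step 2: comparison.* Let $g\sim N(0,I_n)$, $h\sim N(0,I_{m+1})$ and $\gamma\sim N(0,1)$ be independent of each other and of $(G,\xi)$. Put

$$F(h)=\max_{\theta\in\Theta_i}\{-h^Tw(\theta)-z\|\theta\|_1\}.$$

By Fact 1, given $\xi$, the variable $H+r_i\gamma$ is stochastically at least $\|\xi+r_ig\|-F(h)$. Therefore

$$e^{a^2r_i^2/2}\,E[e^{-aH}|\xi]\le E[e^{-a\|\xi+r_ig\|}|\xi]\;Ee^{aF(h)}.$$

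Since $F$ is $r_i$-Lipschitz, Fact 2 gives $Ee^{aF}\le e^{aEF+a^2r_i^2/2}$. The two quadratic terms cancel, and we obtain

$$E[e^{-aH}|\xi]\le e^{aEF}\,E[e^{-a\|\xi+r_ig\|}|\xi]. \tag{12}$$

*Step 3: the mean of $F$.* Write $h=(h',h'')$ with $h'\in\mathbb R^m$. Let $h_0$ be the point nearest to $h'$ in $P=\{v:\|\Sigma^{1/2}v\|_\infty\le z\}$. Then

$$F(h)\le r_i\|h'-h_0\|-h_0^T\Sigma^{1/2}\theta^*+|h''|/\sqrt n,$$

and $Eh_0=0$ by symmetry. Facts 3 and 4 give

$$E\|h'-h_0\|^2\le-2\log\Pr(h'\in P)\le-2m\log\Pr(|\gamma|\le z)\le2me^{-z^2/2}.$$

The last step uses $\Pr(|\gamma|>z)\le0.53e^{-z^2/2}\le0.33$ for $z\ge1$. Since $\kappa s\le1$,

$$aEF\le\kappa s\sqrt{2im}\,e^{-z^2/4}+1. \tag{13}$$

*Step 4: the remaining integral.* Absorbing $e^{\kappa\|\xi\|^2/2}$ into the law of $\xi$ gives

$$Ee^{\kappa\|\xi\|^2/2-a\|\xi+r_ig\|}=(1-\kappa)^{-n/2}\,Ee^{-a\sqrt V\chi_n}. \tag{14}$$

The density of $\chi_n/\sqrt n$ is

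$$k_n\,y^{-1}e^{-nJ(y^2)/2},\qquad k_n=\frac{2(n/2e)^{n/2}}{\Gamma(n/2)}. \tag{15}$$

Stirling's formula gives $k_n\le\sqrt{n/\pi}$ and $k_n\sim\sqrt{n/\pi}$. Let $y_0$ minimize $\varphi(y)=\kappa s\sqrt V\,y+J(y^2)/2$. From $\varphi'(y_0)=0$ we get

$$\varphi(y_0x)-\varphi(y_0)=J(x)+y_0^2(x-1)^2/2\ge J(x).$$

Also $\int_0^\infty x^{-1}e^{-nJ(x)}dx=(e/n)^n\Gamma(n)\le e^{1/12}\sqrt{2\pi/n}$. Hence $Ee^{-a\sqrt V\chi_n}\le2e^{-n\varphi(y_0)}$.

The value $\varphi(y_0)$ is $\kappa$ times the minimum in (6). Combining this with (11)–(14) and $2e^{3/2}<9$ proves (10). ∎

### C. Proof of Theorem 2(a)

Put $b(\theta)=\sum_j\|X_j\||\theta_j|$, $D(\theta)=\Psi(\theta)-tb(\theta)$ and $S=\sup_\theta D(\theta)$. Since $\Delta\le S-\mu_2$, it suffices to prove

$$E[1_Ae^{\kappa S}]\le e^{o(\mu_2)}. \tag{16}$$

Let $\nu=(1+\delta)^{1/4}$ and $\tau=t/\nu^2$. Then $\tau\ge\nu^2t_\kappa^*\to\infty$, and so

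$$k:=me^{-\tau^2/(2\nu^2)}=o(\mu_2),\qquad me^{-\tau^2/(2\nu^2\Pi_\kappa^2)}=o(n). \tag{17}$$

On $A$, for large $n$,

$$tb(\theta)\ge\nu\tau\sqrt n\|\theta\|_1. \tag{18}$$

For positive $a,a',x$ we have $\log(1+ax)\le\max\{1,a/a'\}\log(1+a'x)$. It follows that

$$\ell_\lambda\le\max\Big\{\frac\kappa\beta,\frac\lambda{1-\kappa}\Big\}\,\ell_{1-\kappa}\le(1-c)\,\ell_{1-\kappa}. \tag{19}$$

We apply Lemma 2 in three ranges. Let $r_-=\sqrt{\nu^2-1}$, and let $R\ge2$ be a large constant.

*Near shells, $r_i\le r_-$.* Take $s=\bar s(r_i)\le\nu$. By Lemma 1(a), (17) and (19), the exponent in (10) is at most $-ci+C\sqrt{ik}$. After adjusting the constants, $T_i\le9e^{-ci+Ck}$.

*Far shells, $r_i\ge R$.* Put $p=(1-\kappa/\beta)/2$ and take $s=r_i^{-p}$. We have $\kappa\ell_\lambda(r_i)\le(1-2p)\log r_i+C$, while (9) gives $\kappa\Phi_\kappa(r_i,s)\ge(1-p)\log r_i-C$. Since $\tau\ge1$, the second term in the exponent of (10) is at most

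$$\sqrt{2nk}\;r_i\,e^{-(r_i^{2p}-1)/4}\le C\sqrt{nk}=o(n).$$

For a suitable $R$ and large $n$, we get $T_i\le9r_i^{-pn/2}$. The sum over these shells is $o(1)$.

*Middle shells, $r_-<r_i<R$.* By Definition 2, some $s_0\le\Pi_\kappa$ satisfies $\Phi_\kappa(r_i,s_0)\ge\ell_\lambda(r_i)$. Take

$$s=(1-w)s_0+w\bar s(r_i),\qquad w=(\nu-1)\sqrt\kappa\in(0,1).$$

Lemma 1 gives $0<s\le\min\{\nu\Pi_\kappa,\kappa^{-1/2}\}$. By concavity and (19),

$$\Phi_\kappa(r_i,s)-\ell_\lambda(r_i)\ge w\,[\ell_{1-\kappa}(r_i)-\ell_\lambda(r_i)]\ge c.$$

The second term in the exponent is $o(n)$ by (17). There are at most $R^2n$ such shells, so their sum is also $o(1)$.

Altogether, $\sum_iT_i\le Ce^{Ck}$ and $\sum_{i>\sqrt t}T_i=o(1)e^{Ck}$. Define

$$\Theta_0=\{\theta: nr(\theta)^2\le\sqrt t,\ \ \sqrt n\|\theta\|_1\le t^{-1/2}\}.$$

A point outside $\Theta_0$ either lies in a shell with $i>\sqrt t$, or has by (18) a spare penalty of at least $(\nu-1)\tau t^{-1/2}\to\infty$. Hence

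$$E\Big[1_A\exp\Big(\kappa\sup_{\theta\notin\Theta_0}D(\theta)\Big)\Big]=o(1)e^{Ck}. \tag{20}$$

It remains to treat $\Theta_0$, which we may assume nonempty. We compare its points with the origin. Since $|r(\theta)-r(0)|\le\|\theta\|_1$, we have $\sqrt n\,r(0)\le2t^{1/4}$. Since $0\le\ell_\lambda'(r)\le r$, we also have $n\ell_\lambda(r(\theta))\le n\ell_\lambda(r(0))+t^{-1/4}$ on $\Theta_0$.

Let $Z=\max_j|\xi^TX_j|/\|X_j\|$. Then $Y^TX\theta\le b(\theta)(\|X\theta^*\|+Z)$. Moreover $b(\theta)\le2t^{-1/2}$ on $A$ for $\theta\in\Theta_0$. Therefore, on $A$,

$$\sup_{\Theta_0}D\le\Psi(0)+U,\qquad U=t^{-1/4}+2t^{-1/2}\big(\|X\theta^*\|+(Z-t)_+\big).$$

The variable $\|X\theta^*\|$ has the law of $r(0)\chi_n$, and $\Pr(Z>t+x\,|X)\le ke^{-tx}$ for $x\ge0$. So $Ee^{qU}\le(1+o(1))(1+k)$ for each fixed $q>0$. Hölder's inequality with exponents $\beta/\kappa$ and $\beta/(\beta-\kappa)$, together with (3), now gives

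$$Ee^{\kappa(\Psi(0)+U)}\le(1+o(1))(1+k).$$

Adding (20) yields $E[1_Ae^{\kappa S}]\le(1+o(1))e^{Ck}$. This is (16), because $k=o(\mu_2)$ and $\liminf\mu_2>0$. ∎

### D. Proof of Theorem 1(a)

By Lemma 1(c), there is a fixed $\kappa\in(0,\beta)$ with $t\ge(1+\delta/2)t^*_\kappa$. Take $\epsilon=(\log m/n)^{1/4}$. Then (4) gives $\Pr(A^c)\le e^{-\sqrt n}$ for large $n$. Jensen's inequality and (16) give

$$E[1_AS]\le\frac{\Pr(A)}\kappa\log\frac{E[1_Ae^{\kappa S}]}{\Pr(A)}\le o(\mu_2).$$

Outside $A$ a crude bound is enough. Let $\omega$ be the smallest of $\|X_1\|,\dots,\|X_m\|$ and $\|X\theta^*\|/r(0)$, omitting the last if $\theta^*=0$. Write $q=\|Y-X\theta\|$ and $b=b(\theta)$. Since $\|X\theta^*\|\le\|\xi\|+q+b$,

$$r(\theta)\le r(0)+\|\theta\|_1\le(\|\xi\|+q+2b)/\omega.$$

Using $\beta\ell_\lambda(r)\le\log(1+r)$, we get

$$\beta\ell_\lambda(r(\theta))\le\log(1+1/\omega)+\|\xi\|+q+\sqrt{2b}.$$

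Insert this in $D(\theta)$ and maximize over $q,b\ge0$. As $t\ge1$,

$$S\le\frac n\beta\log(1+1/\omega)+\|\xi\|^2+\frac{3n^2}{2\beta^2}.$$

Each variable in the definition of $\omega$ has the $\chi_n$ law, so $\Pr(\omega\le x)\le(m+1)x$. Thus $ES_+^2=O(n^4)$, and $E[1_{A^c}S_+]=o(1)$ by the Cauchy–Schwarz inequality. We conclude that $E\Delta\le o(\mu_2)-\mu_2\le0$.

Codelength validity follows from the rounding argument of [2], [3]. Fix $x^n$ and ignore zero columns. Round the numbers $\|X_j\|\theta_j$, independently and without bias, to adjacent points of $t\mathbb Z$. The resulting $\tilde\theta$ satisfies

$$Eb(\tilde\theta)=b(\theta),\qquad E\|Y-X\tilde\theta\|^2\le\|Y-X\theta\|^2+tb(\theta).$$

So the two-stage code with $\tilde L=tb(\tilde\theta)/2+\mu_2$ is no longer than $-\log p_2(Y)$. Its Kraft sum is at most $e^{-\mu_2}\coth^m(t^2/4)$. This is at most one for large $n$, because $m\log\coth(t^2/4)\sim2me^{-t^2/2}=o(\mu_2)$. ∎

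### E. Proofs of Theorems 1(b) and 2(b)

We first measure how much irrelevant features shorten the description. Let $v_1,v_2,\dots$ be independent and uniform on the unit sphere of $\mathbb R^n$. For a unit vector $e$, put $c_N=E\max_{j\le N}|v_j^Te|$. If $N\to\infty$ and $\log N=o(n)$, then

$$c_N\ge(1-o(1))\sqrt{2\log N/n}. \tag{21}$$

To see this, write $v_j=g_j/\|g_j\|$ with standard Gaussian $g_j$. Both $\max_j|g_j^Te|/\sqrt{2\log N}$ and $\max_j\|g_j\|/\sqrt n$ tend to one in probability.

*Lemma 3:* For every $y\in\mathbb R^n$ and all integers $k,N\ge1$,

$$E\min_{a\in\mathbb R^{kN}}\Big\{\frac12\Big\|y-\sum_ja_jv_j\Big\|^2+t\|a\|_1\Big\}\le\frac{\|y\|^2}2-\frac{(\|y\|-t/c_N)_+^2}{2(1+1/(kc_N^2))}.$$

*Proof:* Assume $y\neq0$, and split the vectors into $k$ blocks of size $N$. In each block choose the signed vector most correlated with $y$. Let $\bar v$ be the average of the $k$ choices. Symmetry gives $E\bar v=c_Ny/\|y\|$, and independence gives $E\|\bar v\|^2\le c_N^2+1/k$. For $B\ge0$, the fit $B\bar v$ therefore has expected objective at most

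$$\|y\|^2/2-B(c_N\|y\|-t)+B^2(c_N^2+1/k)/2.$$

Minimizing over $B$ proves the lemma. ∎

Now let $0\le\kappa\le\beta$, $\Sigma=I_m$ and $t\le(1-\delta)t_\kappa^*$. The directions of the columns of $X$ are independent and uniform, and they are independent of the column norms. By passing to subsequences, we may assume that the same term attains the maximum in $t^*_\kappa$ for all $n$.

*Case 1: $t^*_\kappa=\sqrt{2\log(m/\mu_2)}$.* Take $\theta^*=0$, $k=\lceil\mu_2\rceil$ and $N=\lfloor m/k\rfloor$. By (21), $t/c_N\le(1-\delta/2)\sqrt n$ for large $n$. Let $\mathcal F$ be generated by the column norms. The loss is nonnegative and $Y=\xi$, so Lemma 3 gives

$$E[\Delta|\mathcal F]\ge c\min\{n,k\log N\}-\mu_2\to\infty.$$

Thus $\mathrm B_0$ fails. Since $A\in\mathcal F$ and $\Pr(A)\to1$, Jensen's inequality shows that $\mathrm B_\kappa$ fails for $\kappa>0$ as well.

*Case 2: $t^*_\kappa=\Pi_\kappa\sqrt{2\log(m/n)}$.* Here $m/n\to\infty$, because $t^*_\kappa\to\infty$. Put $\alpha=(1-\delta/2)\Pi_\kappa$. By Definition 2 and continuity, there is a fixed $r>0$ with

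$$\ell_\lambda(r)>\max_{s\le\alpha}\Phi_\kappa(r,s). \tag{22}$$

Lemma 1(a) then forces $\alpha<\bar s(r)$.

Let $M=\lfloor m/2\rfloor$, and let $X'$ consist of the first $M$ columns of $X$. Draw $\theta^*=(\vartheta,0)$ with $\vartheta\sim N(0,r^2I_M/M)$, independently of $(X,\xi)$. It suffices to show that $\mathrm B_\kappa$ fails on average over $\theta^*$. Let $\mathcal F$ be generated by $X'$, $\xi$, $Y$ and all column norms.

Given $(X,\xi,Y)$, the estimator is fixed. The projection of $\vartheta$ onto the kernel of $X'$ is still a centered isotropic Gaussian vector, of dimension $M-n$. A noncentral chi-square variable dominates the central one, so $r(\hat\theta)^2$ is stochastically at least $r^2\chi^2_{M-n}/M$. Hence

$$E[\ell_\lambda(r(\hat\theta))|\mathcal F]\ge\ell_\lambda(r)-o(1).$$

Given $\mathcal F$, the directions of the last $m-M$ columns are independent and uniform. Apply Lemma 3 to them with $k=n$ and $N=\lfloor(m-M)/n\rfloor$. By (21), $kc_N^2\to\infty$, and $t/c_N\le\alpha\sqrt n$ for large $n$. Since $\mu_2=o(n)$,

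$$E[\Delta|\mathcal F]\ge n\ell_\lambda(r)+\frac{\|\xi\|^2-\|Y\|^2}2+\frac{1-o(1)}2\big(\|Y\|-\alpha\sqrt n\big)_+^2-o(n), \tag{23}$$

where the error terms are deterministic.

Suppose $\kappa=0$. We have $E\|Y\|^2=n\rho^2$, and $\|Y\|/\sqrt n\to\rho>\alpha$ in probability. So (23) gives $E\Delta\ge n[\ell_\lambda(r)-\Phi_0(r,\alpha)-o(1)]$. By (22), this is positive for large $n$.

Suppose $\kappa>0$, and let $u$ be the minimizer in (6) at $s=\alpha$. By (8), $u>\bar s(r)>\alpha$. Jensen's inequality gives

$$E[1_Ae^{\kappa\Delta}]\ge E\big[1_Ae^{\kappa E[\Delta|\mathcal F]}\big].$$

Insert (23), and absorb $e^{\kappa\|\xi\|^2/2}$ into the law of $\xi$. This produces the factor $(1-\kappa)^{-n/2}$. Under the new law, $Y$ given $X$ is centered Gaussian with covariance

$$r^2X'X'^T/M+I_n/(1-\kappa).$$

By (4) and Fact 5, with probability tending to one, $A$ holds and all eigenvalues of this matrix are $V+o(1)$. For such $X$, consider the shell $u\le\|Y\|/\sqrt n\le u+1/n$. On it, the density of $Y$ is at least $e^{-o(n)}$ times that of $N(0,VI_n)$. By (15), the shell has probability at least $\exp(-nJ(u^2/V)/2-o(n))$. On the shell, the terms of (23) that involve $Y$ add up to $-n(\alpha u-\alpha^2/2)+o(n)$. Therefore

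$$E[1_Ae^{\kappa\Delta}]\ge\exp\big(\kappa n[\ell_\lambda(r)-\Phi_\kappa(r,\alpha)]-o(n)\big),$$

which tends to infinity by (22). ∎

### F. Proof of Theorem 3

Put $\eta=\lambda\beta$, and let $x$ be one row of $X$. Integrating out the response gives $d^n_\lambda(p_*,p_\theta)=(n/\beta)\log W(\theta)$, where

$$W(\theta)=1\big/E\exp\big(-\eta\,(x^T(\theta-\theta^*))^2/2\big)\ge1.$$

We first show that $W$ is convex. Let $\gamma\sim N(0,1)$ be independent of $x$. The density of $\gamma+\sqrt\eta\,x^T(\theta-\theta^*)$ at zero is $1/(\sqrt{2\pi}W(\theta))$. By Fact 6 applied to $(\gamma,x)$, the number $\sqrt{2\pi}W(\theta)$ is a norm of the vector $(1,\sqrt\eta(\theta-\theta^*))$. So $W$ is convex.

A density of unit variance has maximum at least $1/\sqrt{12}$, and an even log-concave density is largest at zero. Each coordinate vector therefore has norm at most $\sqrt{12}$. Hence $W$ is Lipschitz in each coordinate, with constant $\sqrt{6\eta/\pi}\le\sqrt{2\eta}$.

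Fix $x^n\in A$, $Y$ and $\theta$. Let $a$ be a subgradient of $W$ at $\theta$, divided by $W(\theta)$. Then

$$a_j^2\le2\eta,\qquad W(\tilde\theta)\ge W(\theta)\big(1+a^T(\tilde\theta-\theta)\big)\ \text{ for all }\tilde\theta. \tag{24}$$

In particular, moving orthogonally to $a$ cannot decrease the divergence. We do almost all of the rounding in such directions. Set

$$B=n(1+\epsilon)\Big(1+\frac1K\Big),\quad h^2=\frac{2\log4m}{\beta B},\quad\widetilde\Theta=h\mathbb Z^m,\quad\tilde L(\tilde\theta)=\frac{\|\tilde\theta\|_1\log4m}{\beta h}+\frac{\log2}\beta.$$

Then $\sum e^{-\beta\tilde L}=\frac12\big(\frac{4m+1}{4m-1}\big)^m\le1$. Let $Q=\prod_j[l_j,l_j+h]$ be a lattice cell containing $\theta$. The formula for $\tilde L$ is affine on $Q$. Let $\theta'$ minimize

$$f(v)=\frac12\|Y-Xv\|^2+\frac B2\sum_j(v_j-l_j)(l_j+h-v_j)+\tilde L(v)$$

over those $v\in Q$ with $a^T(v-\theta)=0$.

Suppose that $\theta'$ has $k>K+1$ coordinates outside $h\mathbb Z$. Among the directions supported on these coordinates, choose a subspace of dimension $k-1$ orthogonal to $a$. The Hessian of $f$ is $X^TX-BI_m$. Its trace on this subspace is at most $kn(1+\epsilon)-(k-1)B<0$, which contradicts minimality. So at most $K+1$ coordinates of $\theta'$ lie outside $h\mathbb Z$.

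Round these coordinates, independently and without bias, to obtain a vertex $\tilde\theta$ of $Q$. We have $\|X_j\|^2\le B$ and $(\theta_j-l_j)(l_j+h-\theta_j)\le h|\theta_j|$. Therefore

$$
\begin{aligned}
E\Big[\tfrac12\|Y-X\tilde\theta\|^2+\tilde L(\tilde\theta)\Big]&\le f(\theta')\le f(\theta)\\
&\le\tfrac12\|Y-X\theta\|^2+\sqrt{\frac{2B\log4m}\beta}\,\|\theta\|_1+\frac{\log2}\beta.
\end{aligned} \tag{25}
$$

By the assumption on $t$, the middle term of the last line is at most $t\sqrt{n(1-\epsilon)}\|\theta\|_1\le tb(\theta)$.

The variable $\zeta=a^T(\tilde\theta-\theta)=a^T(\tilde\theta-\theta')$ has mean zero and variance at most $(K+1)\eta h^2/2$. By the assumption on $n$, it also satisfies $\zeta^2\le2\eta(K+1)^2h^2\le1/4$. Hence $\log(1+\zeta)\ge\zeta-\zeta^2$, and (24) gives

$$E\,d^n_\lambda(p_*,p_{\tilde\theta})\ge d^n_\lambda(p_*,p_\theta)-\frac{\lambda K\log4m}\beta. \tag{26}$$

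Together, (25) and (26) yield $E[\Psi(\tilde\theta)-\tilde L(\tilde\theta)]\ge\Psi(\theta)-L(\theta|x^n)$. This proves (5). ∎

## VII. Conclusion

With Gaussian covariates, the risk of lasso is bounded by its redundancy at the fixed design penalty level, to first order, whenever $\lambda\le\lambda_c$. Above $\lambda_c$ the extra cost is real, and it already appears for independent covariates. Its source is a dense signal that cannot be learned, which lasso nevertheless describes cheaply with irrelevant features.

Theorems 1 and 2 are uniform in $\Sigma$ and $\theta^*$, but they require $n$ to be large, whereas the bound of [4] is explicit at every sample size. At the endpoint $\kappa=1-\lambda$, we have determined the threshold only when $\log n\ll\log m\ll\mu_2$. The regime where $\log m$ is proportional to $n$ remains open.

## Appendix: Cited Inequalities

Below, $G$, $g$, $h$ and $\gamma$ are an $n\times p$ matrix, an $n$-vector, a $p$-vector and a scalar. All their entries are independent standard normal variables.

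*Fact 1 (Gordon [12]):* Let $T$ be a compact subset of the sphere of radius $R$ in $\mathbb R^p$. Let $f$ be continuous on $T$, and let $\xi\in\mathbb R^n$. Then $\min_{w\in T}\{\|\xi+Gw\|+f(w)\}+R\gamma$ is stochastically at least $\|\xi+Rg\|+\min_{w\in T}\{h^Tw+f(w)\}$. This is the min-max comparison of $u^TGw+R\gamma$ with $Ru^Tg+h^Tw$, over $w\in T$ and unit vectors $u$.

*Fact 2 ([18, Theorem 5.5]):* If $F$ is $R$-Lipschitz, then $Ee^{aF(h)}\le e^{aEF(h)+a^2R^2/2}$ for all real $a$.

*Fact 3 (Talagrand [19]):* For a closed set $P$, $E\,\mathrm{dist}(h,P)^2\le-2\log\Pr(h\in P)$. This is the transportation inequality applied to the Gaussian law conditioned on $P$.

*Fact 4 (Šidák [20]):* A centered Gaussian vector $(Z_j)$ satisfies $\Pr(\max_j|Z_j|\le z)\ge\prod_j\Pr(|Z_j|\le z)$.

*Fact 5 ([21, Theorem II.13]):* If $p/n\to\infty$, then the operator norm of $GG^T/p-I_n$ tends to zero in probability.

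*Fact 6 (Busemann [16], Ball [17]):* Let a random vector $Z$ have an even log-concave density, and let $f_u$ be the density of $u^TZ$. Then $u\mapsto1/f_u(0)$, extended by zero at the origin, is a norm.

## References

[1] A. R. Barron and T. M. Cover, "Minimum complexity density estimation," *IEEE Trans. Inf. Theory*, vol. 37, no. 4, 1991.

[2] A. R. Barron and X. Luo, "MDL procedures with $\ell_1$ penalty and their statistical risk," in *Proc. 1st Workshop Inf. Theoretic Methods Sci. Eng.*, 2008.

[3] S. Chatterjee and A. Barron, "Information theory of penalized likelihoods and its statistical implications," arXiv:1401.6714.

[4] M. Kawakita and J. Takeuchi, "Minimum description length principle in supervised learning with application to lasso," *IEEE Trans. Inf. Theory*, vol. 66, no. 7, 2020.

[5] W. D. Brinda and J. M. Klusowski, "Finite-sample risk bounds for maximum likelihood estimation with arbitrary penalties," *IEEE Trans. Inf. Theory*, vol. 64, no. 4, 2018.

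[6] P. D. Grünwald and N. A. Mehta, "A tight excess risk bound via a unified PAC-Bayesian–Rademacher–Shtarkov–MDL complexity," arXiv:1710.07732.

[7] Y. Takeishi and J. Takeuchi, "Risk bounds on MDL estimators for linear regression models with application to simple ReLU neural networks," arXiv:2407.03854.

[8] K. Miyaguchi and K. Yamanishi, "Adaptive minimax regret against smooth logarithmic losses over high-dimensional $\ell_1$-balls via envelope complexity," arXiv:1810.03825.

[9] P. C. Bellec, "The noise barrier and the large signal bias of the Lasso and other convex estimators," arXiv:1804.01230.

[10] L. Zhou, F. Koehler, D. J. Sutherland, and N. Srebro, "Optimistic rates: A unifying theory for interpolation learning and regularization in linear regression," arXiv:2112.04470.

[11] F. Koehler, L. Zhou, D. J. Sutherland, and N. Srebro, "Uniform convergence of interpolators: Gaussian width, norm bounds and benign overfitting," in *Proc. NeurIPS*, 2021.

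[12] Y. Gordon, "Some inequalities for Gaussian processes and applications," *Israel J. Math.*, vol. 50, 1985.

[13] M. Stojnic, "Lifting $\ell_1$-optimization strong and sectional thresholds," arXiv:1306.3770.

[14] G. Wang, K. Donhauser, and F. Yang, "Tight bounds for minimum $\ell_1$-norm interpolation of noisy data," in *Proc. AISTATS*, 2022.

[15] A. A. Ageev and M. I. Sviridenko, "Pipage rounding: A new method of constructing algorithms with proven performance guarantee," *J. Comb. Optim.*, vol. 8, 2004.

[16] H. Busemann, "A theorem on convex bodies of the Brunn–Minkowski type," *Proc. Natl. Acad. Sci. USA*, vol. 35, 1949.

[17] K. Ball, "Logarithmically concave functions and sections of convex sets in $\mathbb R^n$," *Studia Math.*, vol. 88, 1988.

[18] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[19] M. Talagrand, "Transportation cost for Gaussian and other product measures," *Geom. Funct. Anal.*, vol. 6, 1996.

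[20] Z. Šidák, "Rectangular confidence regions for the means of multivariate normal distributions," *J. Amer. Statist. Assoc.*, vol. 62, 1967.

[21] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1. North-Holland, 2001.
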